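# The Update Complexity of Embedding Trees with Lorentz Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperbolic layers are meant to represent hierarchies, so it matters how long they must be trained before they can do so. Van der Klis et al. (2026) argue that the standard Lorentz linear layer needs exponentially many bounded updates to embed a tree of depth $h$, and that their distance-to-hyperplane (FGG) layer needs $O(h)$. We determine the exact exponential rate and strengthen both sides of this separation. For a binary tree, bounded inputs and distortion $1+\varepsilon$, the standard layer needs $(5/4)^{(1+o(1))h/\varepsilon}$ updates in every dimension, and this is attained. We find the rate for every branching factor, and the bound remains exponential for every constant distortion and every width. The same lower bounds hold for the FGG layer, so its claimed $O(h)$ guarantee fails for bounded inputs. Two FGG layers with paired weights remove the obstruction. They can reach a $(1+\varepsilon)$-embedding in $O(1)$ bounded updates, and gradient descent on a supervised loss finds one in $O(\log(h/\varepsilon))$ steps.

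## 1. Introduction

Trees embed in the hyperbolic plane with distortion arbitrarily close to one (Sarkar, 2011). In Euclidean space of any dimension, a binary tree of depth $h$ requires distortion of order $\sqrt{\log h}$ (Bourgain, 1986). This contrast motivates hyperbolic embeddings (Nickel & Kiela, 2017) and hyperbolic networks, in both the Poincaré model (Ganea et al., 2018; Shimizu et al., 2021) and the Lorentz model (Chen et al., 2022; Bdeir et al., 2024).

A network benefits from this geometry only if training can reach a good embedding. Van der Klis et al. (2026) studied the question for updates of bounded norm. Their Proposition 3.3 gives an exponential lower bound for the layer of Chen et al. (2022). Their Proposition 4.8 states that their FGG layer needs only $O(h)$ updates. Bdeir & Landwehr (2026) later proposed a polar layer, and compared layers experimentally by how fast they move one point to a distant target.

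Both halves of this separation leave a gap. The lower bound counts volume. For an $m$-ary tree in dimension $D$ its exponent is of order $h\ln m/D$, which says nothing about wide layers and does not reflect the required accuracy. The argument for the upper bound shows that outputs can move far from the origin, but does not consider the distances between them. We close both gaps, with the following contributions:

1. **The exact rate.** For distortion $1+\varepsilon$, the standard layer needs $\exp((1+o(1))\alpha h/\varepsilon)$ updates, and that many suffice. We characterize $\alpha=\alpha(m,D)$ for all $m$ and $D$. It equals $\ln\frac{3m-1}{2m}$ when $D\ge m$ (Theorem 3.7).
2. **A bound for every width and distortion.** For distortion $K$ the exponent is $h\,e^{-\Theta(K^2)}$. With polynomially many updates, the distortion is no better in order than in Euclidean space (Theorem 3.8).
3. **The pathology persists in the FGG layer.** Both lower bounds hold for one FGG layer, however large its biases are.
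4. **Logarithmic training time.** Two FGG layers with paired weights reach a low-distortion embedding in $O(1)$ bounded updates (Proposition 4.2). Projected gradient descent finds one in $O(\log(h/\varepsilon))$ steps (Theorem 4.4).

## 2. Preliminaries

We fix the curvature at $-1$; any other fixed curvature reduces to this by rescaling. Write $\mathbf x=(x_1,\overline{\mathbf x})$ and $\mathbf x\circ\mathbf y=-x_1y_1+\overline{\mathbf x}\cdot\overline{\mathbf y}$. The Lorentz model is
$$\mathbb L^D=\{\mathbf x\in\mathbb R^{D+1}:\mathbf x\circ\mathbf x=-1,\ x_1>0\},\qquad \cosh d(\mathbf x,\mathbf y)=-\mathbf x\circ\mathbf y .$$
A point is determined by its spatial part. Its *hyperbolic norm* $\|\mathbf x\|_{\mathcal H}$ is its distance to the origin, and $\sinh\|\mathbf x\|_{\mathcal H}=\|\overline{\mathbf x}\|$. Unmarked norms are Euclidean. Appendix A lists the identities we use.

**Layers.** The activation $\sigma$ is linear on each half-line, with $\sigma(0)=0$ and slopes in $[-1,1]$. This includes the identity, ReLU and leaky ReLU. The *standard layer* is $\overline{\mathbf y}=\sigma(\mathbf W\mathbf x)$, the form of Chen et al.'s layer that van der Klis et al. analyse. The *FGG layer* has weight rows $\mathbf w_i$ and biases $b_i$, and computes
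$$\overline y_i=\sigma(\mathbf v_i\circ\mathbf x),\qquad \mathbf v_i=\big(-\|\mathbf w_i\|\sinh\theta_i,\ \mathbf w_i\cosh\theta_i\big),\qquad \theta_i=b_i/\|\mathbf w_i\|. \tag{1}$$
A zero row outputs zero. Otherwise $\mathbf v_i\circ\mathbf x=\|\mathbf w_i\|\sinh\zeta_i(\mathbf x)$, where $\zeta_i$ is the signed distance to a hyperplane (van der Klis et al., 2026, Theorem 4.2). In particular, $\zeta_i$ is 1-Lipschitz.

**Trees.** Let $\mathcal T$ be the complete $m$-ary tree of depth $h$, where $m,h\ge2$. It has $N\le2m^h$ nodes and path metric $d_{\mathcal T}$. A map $u\mapsto\mathbf y_u\in\mathbb L^D$, with $D\ge2$, has *distortion $K$ at scale $s>0$* if
$$s\,d_{\mathcal T}(u,v)\le d(\mathbf y_u,\mathbf y_v)\le Ks\,d_{\mathcal T}(u,v)\qquad\text{for all }u,v.$$
The scale is not prescribed, and the root may be placed anywhere.

A network receives an input $\mathbf x_u$ for each node, with $\|\mathbf x_u\|_{\mathcal H}\le r$. Our lower bounds hold for all such inputs, in any input dimension. Some bound on $r$ is needed, since otherwise the inputs could already be the embedding. The *one-hot inputs* are $\mathbf x_u=(\sqrt2,\mathbf e_u)\in\mathbb L^N$, for which $r<1$.

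**Updates.** An update changes the parameters by at most $\delta$ in Euclidean norm. If their initial norm is at most $B_0$, then after $n$ updates it is at most
$$B_n=B_0+n\delta .$$

## 3. Pathology in Standard and FGG Layers

A large bias sends the outputs of an FGG layer far from the origin, but it sends all of them about equally far. The quantity that matters is therefore the *spread*
$$S=\max_u\|\mathbf y_u\|_{\mathcal H}-\min_u\|\mathbf y_u\|_{\mathcal H}.$$
We proceed in three stages. We first show that the spread grows only logarithmically in $n$. Next, we show that an embedding at scale $s$ needs spread about $hs$. Finally, we find the smallest possible scale. All proofs are in Appendix B.

**Proposition 3.1.** *Consider a stack of $L$ standard layers, or one FGG layer, in which case put $L=1$. After $n$ updates,*
$$S\le2r+L\ln(2+2B_n).$$
*For the FGG layer this holds even if the biases are unrestricted.*

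**Proposition 3.2.** *Every embedding of $\mathcal T$ with distortion $K$ at scale $s$ has $S\ge(h-K/2)s-\ln(2h)$.*

It remains to bound the scale. When edges are long, a corner of angle $\varphi$ shortens a path by about $-\ln\sin^2(\varphi/2)$. A descending path can afford a loss of $\varepsilon s$ at each corner. Two siblings are two edges apart, so their single corner can afford $2\varepsilon s$. This leads to the following packing problem.

**Definition 3.3.** Let $\alpha=\alpha(m,D)$ be the least $a\ge0$ for which there are unit vectors $\mathbf c_0,\mathbf c_1,\dots,\mathbf c_m\in\mathbb R^D$ with
$$\frac{1+\mathbf c_0\cdot\mathbf c_i}{2}\ge e^{-a},\qquad\frac{1-\mathbf c_i\cdot\mathbf c_j}{2}\ge e^{-2a}\qquad(1\le i,j\le m,\ i\ne j). \tag{2}$$

**Proposition 3.4.** *We have $\ln\frac54\le\ln\frac{3m-1}{2m}\le\alpha\le\ln m$ and $\alpha\ge\frac{\ln m}{5D}$. If $D\ge m$, then $\alpha=\ln\frac{3m-1}{2m}$.*

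**Proposition 3.5.** *Let $0<\varepsilon\le1/100$. Every embedding of $\mathcal T$ in $\mathbb L^D$ with distortion $1+\varepsilon$ has scale*
$$s\ge\frac\alpha\varepsilon\Big(1-9\varepsilon-\frac5h\Big).$$
*Conversely, such an embedding exists at scale $s=\alpha/\varepsilon+1$.*

The construction follows the recursive scheme of Sarkar (2011). Sala et al. (2018) extended that scheme to higher dimensions using spherical codes. They also found the $1/\varepsilon$ order of the cost, with a lower bound for a star of long paths. Proposition 3.5 identifies the leading constant for complete trees. The optimal directions lean away from the parent: for binary trees, equal spacing loses $\ln\frac43$ per edge, whereas $\alpha=\ln\frac54$.

For larger distortion, the volume bounds of van der Klis et al. (2026) and Rawal & Vishwanath (2026) depend on the dimension. Bourgain's theorem gives a bound that does not.

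**Proposition 3.6.** *There are absolute constants $C,c,K_0>0$ with the following properties.*

1. *If $K\ge1$ and $h\ge e^{CK^2}$, every embedding of $\mathcal T$ with distortion $K$, in any dimension, has $s\ge2e^{-CK^2}$.*
2. *If $K\ge K_0$, then $\mathcal T$ embeds with distortion $K$ in a ball of radius $he^{-cK^2}$ in dimension $D=O(h\ln m)$.*

Combining the three stages gives our lower bounds.

**Theorem 3.7.** *Let $0<\varepsilon\le1/100$. Suppose that after $n$ updates a stack of $L$ standard layers, or one FGG layer ($L=1$), embeds $\mathcal T$ in $\mathbb L^D$ with distortion $1+\varepsilon$. Then*
$$L\ln(2+2B_n)\ge\frac{\alpha h}{\varepsilon}\Big(1-9\varepsilon-\frac6h\Big)-\ln(2h)-2r .$$
*Conversely, with one-hot inputs and identity activation, one layer of either kind can reach such an embedding from any initialization in*
$$\Big\lceil\delta^{-1}\Big(B_0+m^{h/2}e^{(1+6\varepsilon)\alpha h/\varepsilon}\Big)\Big\rceil$$
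*updates.*

Thus, for fixed $m,\delta,B_0$, the least number of updates for one layer is $\exp((1+o(1))\alpha h/\varepsilon)$ as $\varepsilon\to0$ and $h\to\infty$. For binary trees this is $(5/4)^{(1+o(1))h/\varepsilon}$ in every dimension $D\ge2$.

**Theorem 3.8.** *Let $K\ge1$ and $h\ge e^{CK^2}$. If one of the networks in Theorem 3.7, of any width, embeds $\mathcal T$ with distortion $K$ after $n$ updates, then*
$$L\ln(2+2B_n)\ge he^{-CK^2}-\ln(2h)-2r .$$
*In particular, for fixed $L,r,\delta,B_0$, after $n\le\exp(h^{0.99})$ updates the distortion is $\Omega(\sqrt{\log h})$.*

*Conversely, for $K\ge K_0$ there are inputs with $r\le1$ on which one layer of either kind, with $D=O(h\ln m)$, achieves distortion $K$ with parameters of norm at most $\sqrt D\exp(he^{-cK^2})$.*

These bounds do not depend on the loss or the optimizer. They show that Proposition 4.8 of van der Klis et al. (2026) is false for bounded inputs, which is the setting in which their lower bound is proved. Fitting one distant point cannot reveal the problem, because a single point has spread zero. The bounds do not cover layers that apply the gain $\|\mathbf w_i\|$ outside the $\operatorname{arcsinh}$, such as those of Shimizu et al. (2021) and Shi et al. (2026).

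## 4. Methodology

The bias of an FGG layer does supply an exponential gain. However, the gain comes with an equally large offset, which confines the outputs to a thin shell. We use a second layer to cancel the offset, and then train the result by gradient descent.

### 4.1 Deriving the Paired Layer

**Step 1: Duplicate each hyperplane.** Take an FGG layer with $2D$ rows, tied in pairs $(\mathbf w_i,b_i)$ and $(-\mathbf w_i,b_i)$. Opposite pairs of filters also appear in Shang et al. (2016), for a different purpose. By (1), the two pre-activations are
$$\|\mathbf w_i\|\,x_1\sinh\theta_i\ \pm\ (\mathbf w_i\cdot\overline{\mathbf x})\cosh\theta_i .$$

**Step 2: Subtract.** Add an FGG layer with zero biases and identity activation, whose $i$-th row takes half the difference of the $i$-th pair. With identity activation in the hidden layer, the composition is
$$\overline y_i=\cosh\!\big(b_i/\|\mathbf w_i\|\big)\,\mathbf w_i\cdot\overline{\mathbf x}. \tag{3}$$
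We call this the *paired layer*. It can be evaluated directly with one matrix multiplication.

On one-hot inputs, (3) also holds with a hidden ReLU whenever $\theta_i\ge1$. Indeed, $\sqrt2\tanh1>1$, so both pre-activations are positive. All our constructions keep $\theta_i\ge1$.

Exponential gains have been used before (Salimans & Kingma, 2016), and Bdeir & Landwehr (2026) parametrize the radius of a Lorentz layer exponentially. Here the gain comes from two unmodified FGG layers, and we prove a guarantee for a whole tree.

**Step 3: Choose the loss.** From now on the inputs are one-hot. The $i$-th spatial output coordinate, listed over all nodes, is the vector $\mathbf F_i=\mathbf w_i\cosh\theta_i\in\mathbb R^N$. Given target points $\mathbf Y_u\in\mathbb L^D$, let $\mathbf G_i\in\mathbb R^N$ list their $i$-th spatial coordinates. We penalize length and direction separately:
$$\mathcal L=\sum_{i=1}^D\Big[\tfrac12\ln^2\frac{\|\mathbf F_i\|}{\|\mathbf G_i\|}+1-\cos\angle(\mathbf F_i,\mathbf G_i)\Big].$$
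We keep the second layer fixed, hold $\|\mathbf w_i\|=\eta$, and run projected gradient descent with step size $\eta^2$:
$$b_i\leftarrow b_i-\eta^2\,\partial_{b_i}\mathcal L,\qquad\mathbf w_i\leftarrow\eta\,\frac{\mathbf w_i-\eta^2\nabla_i\mathcal L}{\|\mathbf w_i-\eta^2\nabla_i\mathcal L\|}. \tag{4}$$
Here $\nabla_i$ is the gradient along the sphere $\|\mathbf w_i\|=\eta$.

We start from $b_i=\eta$ and from any $\mathbf w_i$ with $\angle(\mathbf w_i,\mathbf G_i)\le2\pi/3$. A uniformly random direction fails this condition with probability at most $e^{-N/8}$ (Ball, 1997, Lemma 2.2).

### 4.2 Removing the Pathology

We first fix a target.

**Proposition 4.1.** *For $0<\varepsilon\le1/100$, there is an embedding $u\mapsto\mathbf Y_u\in\mathbb L^2$ with distortion $1+\varepsilon/2$ at scale $s\ge0.44/\varepsilon$ such that $1\le\|\mathbf G_i\|\le\tau$ for $i=1,2$, where $\ln\tau=O(h\ln m/\varepsilon)$.*

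The next result counts arbitrary bounded updates, as van der Klis et al. (2026) do.

**Proposition 4.2.** *Fix $m,\delta,B_0$, and let $0<\varepsilon\le1/100$ and $0<\eta\le1/2$. From any initialization, two FGG layers of widths 4 and 2 can reach a $(1+\varepsilon)$-embedding, with all rows of norm at least $\eta$, in $O(1+\eta h/\varepsilon)$ updates.*

*Conversely, if any fixed number of FGG layers with all rows of norm at least $\eta$ gives such an embedding, then $B_n=\Omega(\eta h/\varepsilon)$ for all large $h$.*

So linear time is the correct rate for two layers whose rows have constant norm. Taking $\eta=\varepsilon/h$ gives $O(1)$ updates. We now turn to the updates that gradient descent actually makes.

**Proposition 4.3.** *Suppose $1\le\|\mathbf G_i\|\le\tau$ for all $i$, and let $0<\eta\le1/4$ satisfy*
$$2\sqrt D\,\eta\ln(2\tau/\eta)\le\min\{\delta,1\}.$$
*Then each step of (4) changes the parameters of the two-layer network by at most $\delta$. After $k\ge2$ steps,*
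$$\max_u d(\mathbf y_u,\mathbf Y_u)\le\sqrt D\,\Big(2^{1-k}+\tau\,(\pi/4)^{3^{k-2}}\Big).$$

**Theorem 4.4.** *Let $0<\varepsilon\le1/100$ and $\delta>0$. Take the target of Proposition 4.1 and $\eta$ as in Proposition 4.3. Then gradient descent (4) makes updates of norm at most $\delta$, and the paired layer embeds $\mathcal T$ in $\mathbb L^2$ with distortion $1+\varepsilon$ after*
$$\log_3\frac{h\ln m}{\varepsilon}+O(1)$$
*steps.*

For fixed $\delta$, one can take $\eta$ of order $\varepsilon/(h\ln m)$. By Proposition 4.2, small rows are necessary for any sublinear rate.

## 5. Conclusion

One Lorentz layer, standard or FGG, needs exponentially many bounded updates to embed a deep tree, and we have found the exact rate as the distortion tends to one. A fixed number of standard layers only divides our bound on the exponent by that number. Two FGG layers, in contrast, can be trained in logarithmically many steps.

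The training guarantee assumes one-hot inputs, target coordinates, the step size in (4), and exact arithmetic. Whether a similar rate holds for a loss that sees only tree distances remains open.

## References

- Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*.
- Bdeir, A., Landwehr, N. (2026). Rethinking the fully hyperbolic vision transformer in polar coordinates. arXiv:2609.32899.
- Bdeir, A., Schwethelm, K., Landwehr, N. (2024). Fully hyperbolic convolutional neural networks for computer vision. *ICLR*.
- Bourgain, J. (1986). The metrical interpretation of superreflexivity in Banach spaces. *Israel J. Math.* 56.
- Chen, W., et al. (2022). Fully hyperbolic neural networks. *ACL*.
- Ganea, O., Bécigneul, G., Hofmann, T. (2018). Hyperbolic neural networks. *NeurIPS*.
- Johnson, W. B., Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26.
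- Nickel, M., Kiela, D. (2017). Poincaré embeddings for learning hierarchical representations. *NeurIPS*.
- Ratcliffe, J. G. (2019). *Foundations of Hyperbolic Manifolds*. Springer.
- Rawal, D., Vishwanath, S. (2026). Minimax rates for hyperbolic hierarchical learning. arXiv:2601.20047.
- Sala, F., De Sa, C., Gu, A., Ré, C. (2018). Representation tradeoffs for hyperbolic embeddings. *ICML*.
- Salimans, T., Kingma, D. P. (2016). Weight normalization. *NeurIPS*.
- Sarkar, R. (2011). Low distortion Delaunay embedding of trees in hyperbolic plane. *Graph Drawing*.
- Shang, W., Sohn, K., Almeida, D., Lee, H. (2016). Understanding and improving convolutional neural networks via concatenated rectified linear units. *ICML*.
- Shi, X., Chen, Z., Jiang, Y., Sebe, N. (2026). Intrinsic Lorentz neural network. arXiv:2602.23981.
- Shimizu, R., Mukuta, Y., Harada, T. (2021). Hyperbolic neural networks++. *ICLR*.
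- van der Klis, R., Chávez Torres, R., van Spengler, M., Ding, Y., Hofmann, T., Mettes, P. (2026). Fast and geometrically grounded Lorentz neural networks. arXiv:2601.21529.

## Appendix A. Facts from Hyperbolic and Euclidean Geometry

The hyperbolic formulas below are standard (Ratcliffe, 2019). Suppose two sides of a triangle, of lengths $\rho$ and $\rho'$, meet at angle $\varphi$. Put $q=\sin^2(\varphi/2)$. By the law of cosines, the third side $d$ satisfies
$$\cosh d=q\cosh(\rho+\rho')+(1-q)\cosh(\rho-\rho'), \tag{5}$$
$$\sinh^2\frac d2=\sinh^2\frac{\rho-\rho'}2+q\sinh\rho\,\sinh\rho'. \tag{6}$$
Since $2\sin(\varphi/2)$ is the distance between two unit vectors at angle $\varphi$, the quantity $\sin(\varphi/2)$ obeys the triangle inequality.

Expanding in exponentials shows that $t\sinh x\le\sinh(x+\ln t)$ for $t\ge1$, with the reverse inequality for $0<t\le1$. Equation (5) gives $\sinh(d/2)\ge\sqrt q\,\sinh((\rho+\rho')/2)$, and hence
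$$d\ge\rho+\rho'+\ln q. \tag{7}$$

In spatial coordinates the metric is $\|d\overline{\mathbf x}\|^2-(\overline{\mathbf x}\cdot d\overline{\mathbf x})^2/x_1^2$. It lies between $\|d\overline{\mathbf x}\|^2/x_1^2$ and $\|d\overline{\mathbf x}\|^2$. Balls about the origin are convex, so if $\|\mathbf x\|_{\mathcal H},\|\mathbf y\|_{\mathcal H}\le\rho$, then
$$d(\mathbf x,\mathbf y)\le\|\overline{\mathbf x}-\overline{\mathbf y}\|\le\cosh(\rho)\,d(\mathbf x,\mathbf y). \tag{8}$$

In the upper half-space model, with points $(\mathbf z,t)$ and $t>0$,
$$\sinh^2\frac d2=\frac{\|\mathbf z-\mathbf z'\|^2+(t-t')^2}{4tt'}. \tag{9}$$

We also use two Euclidean theorems.

- **Bourgain (1986).** There is $c_0>0$ such that every embedding of the complete binary tree of depth $k\ge2$ in a Euclidean space has distortion at least $c_0\sqrt{\ln k}$.
- **Johnson & Lindenstrauss (1984).** Any $N$ points in a Euclidean space can be mapped to dimension $O(\ln N)$ so that each distance is multiplied by a factor in $[1,2]$.

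## Appendix B. Proofs

### Proof of Proposition 3.1

Write $B=B_n$. We use $e^\rho\le1+2\sinh\rho$ for $\rho\ge0$.

For a standard layer, $\|\overline{\mathbf y}\|\le\|\mathbf W\|_F\|\mathbf x\|$ and $\|\mathbf x\|\le e^{\|\mathbf x\|_{\mathcal H}}$. Therefore
$$\|\mathbf y\|_{\mathcal H}\le\|\mathbf x\|_{\mathcal H}+\ln(1+2\|\mathbf W\|_F). \tag{10}$$
Applying this $L$ times gives $S\le r+L\ln(1+2B)$.

For an FGG layer, take inputs $\mathbf x,\mathbf x'$ at distance $d\le2r$, with outputs $\mathbf y,\mathbf y'$. Put $\zeta=\zeta_i(\mathbf x)$ and $\zeta'=\zeta_i(\mathbf x')$, so that $|\zeta-\zeta'|\le d$. There are two cases.

- If $\zeta\zeta'>0$, the activation applies the same slope to both inputs, and $\sinh|\zeta'|\le\sinh(|\zeta|+d)\le e^d\sinh|\zeta|+\sinh d$.
- Otherwise, $|\zeta'|\le d$.

In both cases $|\overline y_i'|\le e^d|\overline y_i|+\|\mathbf w_i\|\sinh d$. Taking Euclidean norms over $i$ gives
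$$\|\overline{\mathbf y}'\|\le e^d\|\overline{\mathbf y}\|+B\sinh d .$$
With $\rho=\|\mathbf y\|_{\mathcal H}$ and $\rho'=\|\mathbf y'\|_{\mathcal H}$, we obtain
$$e^{\rho'}\le1+e^{d+\rho}+Be^d\le(2+B)e^{d+\rho}.$$
Hence $S\le2r+\ln(2+B)$. No bound on the biases was used. ∎

### Proof of Proposition 3.2

Let $\rho_0=\min_u\|\mathbf y_u\|_{\mathcal H}$. Choose leaves $u,v$ with $d_{\mathcal T}(u,v)=2h$. If $\rho_0=0$, then $2hs\le d(\mathbf y_u,\mathbf y_v)\le2S$ and we are done.

Suppose $\rho_0>0$. By (6), the angle $\varphi$ that an edge subtends at the origin satisfies $\sinh\rho_0\,\sin(\varphi/2)\le\sinh(Ks/2)$. Summing over the $2h$ edges from $u$ to $v$, the angle $\Phi$ between $\mathbf y_u$ and $\mathbf y_v$ satisfies
$$\sinh\rho_0\,\sin(\Phi/2)\le2h\sinh(Ks/2)\le\sinh\big(Ks/2+\ln(2h)\big).$$
Move $\mathbf y_u$ and $\mathbf y_v$ radially onto the sphere of radius $\rho_0$. Each moves by at most $S$. By (6), the new points are at distance at most $Ks+2\ln(2h)$. Thus $2hs\le2S+Ks+2\ln(2h)$. ∎

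### Proof of Proposition 3.4

Take $\mathbf c_1,\dots,\mathbf c_m$ equally spaced on a closed half-circle centred at $\mathbf c_0$. The two quantities in (2) are at least $1/2$ and $\sin^2\frac{\pi}{2(m-1)}\ge(m-1)^{-2}$. So $a=\ln m$ is feasible, and the minimum exists by compactness.

Now let (2) hold and put $t=e^{-a}$. We claim that $t\le\frac{2m}{3m-1}$. This is clear if $t\le1/2$. Otherwise, the mean $\overline{\mathbf c}$ of $\mathbf c_1,\dots,\mathbf c_m$ satisfies
$$(2t-1)^2\le(\mathbf c_0\cdot\overline{\mathbf c})^2\le\|\overline{\mathbf c}\|^2\le1-2t^2\,\frac{m-1}m,$$
which rearranges to the claim.

If $D\ge m$, take the unit vertices $\boldsymbol\xi_1,\dots,\boldsymbol\xi_m$ of a centred regular simplex orthogonal to $\mathbf c_0$, and put
$$\mathbf c_i=(2t-1)\mathbf c_0+2\sqrt{t(1-t)}\,\boldsymbol\xi_i .$$
The two quantities in (2) are then $t$ and $2t(1-t)\frac m{m-1}$. The second equals $t^2$ when $t=\frac{2m}{3m-1}$.

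Finally, under (2) the open balls of radius $t$ about $\mathbf c_1,\dots,\mathbf c_m$ are disjoint and lie in a ball of radius $1+t$. Hence $m\le(1+e^\alpha)^D$, and so $(\ln m)/D\le\alpha+\ln2\le5\alpha$. ∎

### Proof of Proposition 3.5

**Lower bound.** Put $a=\varepsilon s$. Every edge has length in $[s,s+a]$.

*Angles between neighbours.* Two neighbours of a node are at distance at least $2s$. If they subtend an angle $\varphi$ at that node and $q=\sin^2(\varphi/2)$, then (5) gives $\cosh2s\le q\cosh(2s+2a)+(1-q)\cosh a$. Therefore
$$q\ge\frac{\cosh2s-\cosh a}{\cosh(2s+2a)-\cosh a}=\frac{\sinh(s-a/2)}{\sinh(s+3a/2)}\ge\frac{2-\varepsilon}{2+3\varepsilon}\,e^{-2a}\ge(1-2\varepsilon)e^{-2a}. \tag{11}$$
Here we used that $e^{-x}\sinh(x)/x$ is decreasing.

Some node has three neighbours, and two of their directions have $q\le3/4$. So (11) gives $a\ge1/10$. It follows that $s-a\ge0.099/\varepsilon$, and hence
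$$4e^{a-s}\le\varepsilon. \tag{12}$$

*A path that loses length at every node.* We claim that
$$\alpha\le a+2\varepsilon+\frac{a+\ln2}{h-1}. \tag{13}$$
We may assume that $\alpha>a+2\varepsilon$. Fix $a'\in[a+2\varepsilon,\alpha)$. By (11), the directions $\mathbf c_1,\dots,\mathbf c_m$ from any internal node to its children satisfy the second condition of (2) with $a'$ in place of $a$. Since $a'<\alpha$, the first condition must fail for every unit tangent vector $\mathbf c_0$.

Let $u_1$ be a child of the root. Given $u_j$ with $j<h$, let $\mathbf c_0$ be the direction at $\mathbf y_{u_j}$ pointing away from the image of the root. Choose as $u_{j+1}$ a child whose direction $\mathbf c_i$ has
$$p:=\frac{1+\mathbf c_0\cdot\mathbf c_i}2<e^{-a'}.$$
Let $\rho_j\ge js$ be the distance from $\mathbf y_{u_j}$ to the image of the root, and let $\ell\le s+a\le2\rho_j$ be the length of the new edge. By (5),
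$$\frac{\cosh\rho_{j+1}}{\cosh\rho_j}\le pe^\ell+e^{-\ell}+e^{\ell-2\rho_j}\le e^s\big(e^{a-a'}+2e^{-s}\big).$$
We also have $\cosh\rho_1\le e^{s+a}$ and $\cosh\rho_h\ge e^{hs}/2$. Multiplying the $h-1$ ratios gives
$$e^{a-a'}+2e^{-s}\ge X,\qquad\text{where } X=(e^{-a}/2)^{1/(h-1)}\ge e^{-a}/2 .$$
By (12), $2e^{-s}\le\varepsilon X$. Hence $e^{a-a'}\ge(1-\varepsilon)X\ge e^{-2\varepsilon}X$. Taking logarithms and letting $a'\uparrow\alpha$ proves (13).

Rearranging (13) and using $\alpha\ge\ln\frac54$, we get
$$a\ge\Big(1-\frac1h\Big)(\alpha-2\varepsilon)-\frac{\ln2}h\ge\alpha\Big(1-9\varepsilon-\frac5h\Big).$$

**Construction.** Take an optimal configuration in (2). Put $s=\alpha/\varepsilon+1$ and $\ell=(1+\varepsilon)s=s+\alpha+\varepsilon$. At each internal node, identify the tangent space isometrically with $\mathbb R^D$ so that $-\mathbf c_0$ points to the parent; at the root, use any identification. Place the children at distance $\ell$ in the directions $\mathbf c_1,\dots,\mathbf c_m$.

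Let $\mathbf p_0,\dots,\mathbf p_k$ be the image of a tree path. Let $\varphi_j$ be its angle at $\mathbf p_j$, and put $q_j=\sin^2(\varphi_j/2)$. Then $q_j\ge e^{-\alpha}$, except possibly at the node closest to the root, where $q_j\ge e^{-2\alpha}$. Consequently
$$\sum_{j=1}^{k-1}\ln q_j\ge-k\alpha .$$

Put $\rho_j=d(\mathbf p_0,\mathbf p_j)$, so that $\rho_1-\rho_0=\ell$. We prove by induction on $j\ge1$ that
$$\rho_{j+1}-\rho_j\ge\ell+\ln q_j-\varepsilon. \tag{14}$$
The previous step, or the value of $\rho_1-\rho_0$ when $j=1$, gives
$$\rho_j-\rho_{j-1}\ge\ell-2\alpha-\varepsilon\ge\alpha/\varepsilon-\alpha>0 .$$
Let $\psi$ be the angle at $\mathbf p_j$ between $\mathbf p_0$ and $\mathbf p_{j-1}$. It is less than $\pi/2$, because its opposite side $\rho_{j-1}$ is shorter than $\rho_j$. The law of sines gives
$$\sin\frac\psi2\le\sin\psi\le\frac{\sinh\rho_{j-1}}{\sinh\rho_j}\le e^{-(\rho_j-\rho_{j-1})}\le e^{-\alpha}e^{-\alpha(1/\varepsilon-2)}\le\frac\varepsilon4\sqrt{q_j}.$$
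The last inequality uses $\alpha\ge\ln\frac54$ and $\varepsilon\le1/100$. Hence the angle $\varphi'$ at $\mathbf p_j$ between $\mathbf p_0$ and $\mathbf p_{j+1}$ satisfies
$$\sin^2(\varphi'/2)\ge(1-\varepsilon/4)^2q_j\ge e^{-\varepsilon}q_j .$$
Now (7) gives (14).

Summing (14) yields $\rho_k\ge k(\ell-\alpha-\varepsilon)=ks$. The triangle inequality gives $\rho_k\le k\ell=(1+\varepsilon)ks$. ∎

### Proof of Proposition 3.6

**Part 1.** Let $k\ge2$ be the least integer with $c_0\sqrt{\ln k}>K\cosh1$. For a suitable absolute constant $C$, we have $2Kk\le e^{CK^2}\le h$.

Suppose that $Ksk\le1$, and move the image of the root to the origin. The top $k$ levels of $\mathcal T$ contain a complete binary tree of depth $k$, whose image lies in the unit ball. By (8), its spatial coordinates form a Euclidean embedding with distortion $K\cosh1$. This contradicts Bourgain's theorem, so $s>1/(Kk)\ge2e^{-CK^2}$.

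**Part 2.** We adapt Bourgain's Euclidean tree embedding to the upper half-space. Fix an integer $\lambda\ge2$. Write $|u|$ for the depth of $u$, and let $\nu$ range over the non-root ancestors of $u$, including $u$ itself. Define
$$t_u=e^{-|u|/\lambda},\qquad\mathbf z_u=\frac1\lambda\sum_\nu t_\nu\sqrt{\min\{|u|-|\nu|+1,\lambda\}}\ \mathbf e_\nu .$$
Apply the Johnson–Lindenstrauss theorem to the points $\mathbf z_u$, obtaining $\mathbf z_u'$. Map $u$ to $(\mathbf z_u',t_u)$. The dimension is $O(h\ln m)$.

*Edges.* Let $u$ be a child of $v$. Only ancestors with $j=|u|-|\nu|<\lambda$ contribute to $\mathbf z_u-\mathbf z_v$. For these, $t_\nu\le et_u$ and $(\sqrt{j+1}-\sqrt j)^2\le1/(j+1)$. Hence
$$\|\mathbf z_u'-\mathbf z_v'\|\le2et_u\sqrt{1+\ln\lambda}/\lambda,\qquad0<t_v-t_u\le2t_u/\lambda .$$
By (9) and $d\le2\sinh(d/2)$, the edge has length at most $8\sqrt{1+\ln\lambda}/\lambda$.

*General pairs.* Let $u\ne v$ have lowest common ancestor $\omega$, and assume $k_1=|u|-|\omega|\ge k_2=|v|-|\omega|$. Put $\mu=\min\{k_1,\lambda\}$. Consider the first $\lceil\mu/2\rceil$ nodes below $\omega$ on the way to $u$. At each of them, $\mathbf z_v$ has coordinate zero, while $\mathbf z_u$ has coordinate at least $t_\omega\sqrt{\mu/2}/(e\lambda)$. Thus
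$$\|\mathbf z_u'-\mathbf z_v'\|\ge\frac{\mu t_\omega}{2e\lambda}.$$
Put $x=(k_1+k_2)/(2\lambda)$. Then $\sqrt{t_ut_v}=t_\omega e^{-x}$ and $\mu/\lambda\ge\min\{x,1\}$. By (9), the distance $d$ between the two images satisfies
$$\sinh\frac d2\ge\frac{\min\{x,1\}\,e^x}{4e}\ge\frac{\sinh x}{4e}\ge\sinh\frac x{4e}.$$
So $d\ge d_{\mathcal T}(u,v)/(4e\lambda)$.

The distortion is therefore at most $87\sqrt{1+\ln\lambda}$, and all points lie within $8h\sqrt{1+\ln\lambda}/\lambda$ of the root. Choosing $\lambda=\lfloor\exp((K/87)^2-1)\rfloor$ proves the claim for large $K$. ∎

### Proof of Theorem 3.7

Propositions 3.2 and 3.5 give
$$S\ge(h-1)s-\ln(2h)\ge\frac{\alpha h}\varepsilon\Big(1-9\varepsilon-\frac6h\Big)-\ln(2h). \tag{15}$$
Proposition 3.1 then gives the lower bound.

For the converse, take the embedding $\mathbf Y_u$ of Proposition 3.5 with its root at the origin. All hyperbolic norms are at most
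$$R=h(1+\varepsilon)(\alpha/\varepsilon+1)\le(1+6\varepsilon)\alpha h/\varepsilon .$$
Let the column of $\mathbf W$ indexed by $u$ be $\overline{\mathbf Y}_u$. Set the time column of the standard layer, or the biases of the FGG layer, to zero. Either layer then maps $\mathbf x_u$ to $\mathbf Y_u$, and $\|\mathbf W\|_F\le\sqrt N\sinh R\le m^{h/2}e^R$. Move to these parameters along a straight line in steps of length at most $\delta$. ∎

### Proof of Theorem 3.8

The proof of Proposition 3.6 shows that $h\ge K$. Propositions 3.2 and 3.6 therefore give
$$S\ge hs/2-\ln(2h)\ge he^{-CK^2}-\ln(2h),$$
and Proposition 3.1 gives the lower bound. If $K^2\le(\ln h)/(200C)$, then $he^{-CK^2}\ge h^{0.995}$. For large $h$, this is incompatible with $n\le\exp(h^{0.99})$.

For the converse, take the embedding $\mathbf Y_u$ of Proposition 3.6 in the ball of radius $R=he^{-cK^2}$ about the origin. Use the inputs $\overline{\mathbf x}_u=e^{-R}\overline{\mathbf Y}_u$ and the map $\overline{\mathbf y}=e^R\overline{\mathbf x}$. Either layer realizes this map with parameter norm $\sqrt D\,e^R$. ∎

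### Proof of Proposition 4.1

Apply Proposition 3.5 with $D=2$ and $\varepsilon/2$ in place of $\varepsilon$. The scale is $s=2\alpha/\varepsilon+1\ge0.44/\varepsilon$.

Move the root by an isometry to the point with spatial part $(1,1)$, whose hyperbolic norm is less than 2. Then $\|\mathbf G_i\|\ge1$. All hyperbolic norms are at most $R=2+2hs$, so $\|\mathbf G_i\|\le\tau:=m^{h/2}e^R$. Since $\alpha\le\ln m$, we have $\ln\tau=O(h\ln m/\varepsilon)$. ∎

### Proof of Proposition 4.2

For the target of Proposition 4.1, set
$$\mathbf w_i=\eta\,\mathbf G_i/\|\mathbf G_i\|,\qquad b_i=\eta\operatorname{arccosh}(\|\mathbf G_i\|/\eta).$$
Then $\theta_i\ge\operatorname{arccosh}2>1$, and (3) gives $\mathbf F_i=\mathbf G_i$. The rows of the second layer have norm $1/\sqrt2\ge\eta$. The parameters of the two layers have total norm $O(1+\eta\ln(2\tau/\eta))=O(1+\eta h/\varepsilon)$. Move to them along a straight line.

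Conversely, if $\|\mathbf w_i\|\ge\eta$ and $|b_i|\le B_n$, then $\|\mathbf v_i\|\le\|\mathbf w_i\|e^{B_n/\eta}$. Such an FGG layer acts as a standard layer whose matrix has Frobenius norm at most $B_ne^{B_n/\eta}$. By (10), it raises hyperbolic norms by at most $B_n/\eta+2B_n\le2B_n/\eta$. So $L$ layers give $S\le r+2LB_n/\eta$, whereas (15) gives $S=\Omega(h/\varepsilon)$. ∎

### Proof of Proposition 4.3

Fix $i$ and drop it from the notation. Put
$$g=\|\mathbf G\|,\qquad\theta_*=\operatorname{arccosh}(g/\eta),\qquad\Lambda=\ln(2\tau/\eta).$$
Then $1<\theta_*\le\Lambda$ and $\eta\Lambda\le1/2$. On the sphere $\|\mathbf w\|=\eta$, the first term of the loss depends only on $\theta=b/\eta$. The second depends only on $\varphi=\angle(\mathbf w,\mathbf G)$.

*Length.* The bias update in (4) reads
$$\theta_{k+1}=\theta_k+\tanh\theta_k\int_{\theta_k}^{\theta_*}\tanh x\,dx,\qquad\theta_0=1 .$$
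Write $E_k=\theta_*-\theta_k$. If $1\le\theta_k\le\theta_*$, the integral lies between $E_k\tanh\theta_k$ and $E_k$. Hence
$$0\le E_{k+1}\le E_k/\cosh^2\theta_k\le E_k/2 .$$
By induction, $1\le\theta_k\le\theta_*$ for all $k$. Moreover $E_1\le\theta_*/2$, so $\theta_1\ge\theta_*/2$, and
$$E_2\le\frac{\theta_*/2}{\cosh^2(\theta_*/2)}\le\frac{\theta_*}{\cosh\theta_*}=\frac{\eta\theta_*}g\le\frac1{2g}.$$
For $k\ge2$ it follows that
$$0\le g-\|\mathbf F\|=\eta(\cosh\theta_*-\cosh\theta_k)\le gE_k\le2^{1-k}.$$

*Direction.* The weight update adds to $\mathbf w$ a tangent vector of length $\eta\sin\varphi$, pointing towards $\mathbf G$, and then renormalizes. Therefore
$$\varphi_{k+1}=\chi(\varphi_k),\qquad\chi(\varphi)=\varphi-\arctan(\sin\varphi).$$
The function $\chi$ is nonnegative and nondecreasing on $[0,\pi]$. Since $\chi(2\pi/3)\le\pi/2$ and $\chi(\pi/2)=\pi/4$, we have $\varphi_2\le\pi/4$. Also
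$$\chi(\varphi)=(\varphi-\sin\varphi)+(\sin\varphi-\arctan\sin\varphi)\le\varphi^3/6+\varphi^3/3\le\varphi^3 .$$
Thus $\varphi_k\le(\pi/4)^{3^{k-2}}$ for $k\ge2$.

*Error.* The two estimates give
$$\|\mathbf F-\mathbf G\|\le(g-\|\mathbf F\|)+g\varphi_k\le2^{1-k}+\tau(\pi/4)^{3^{k-2}}.$$
This bounds each of the $D$ coordinates of $\overline{\mathbf y}_u-\overline{\mathbf Y}_u$. The first inequality in (8) now gives the stated error bound.

*Size of the updates.* In one step, each of the $2D$ hidden biases moves by at most $\eta E_k\le\eta\Lambda$. Each of the $2D$ hidden rows moves by at most $\eta\arctan(\sin\varphi_k)\le\eta\Lambda$. The second layer does not move. The total change is at most $2\sqrt D\,\eta\Lambda\le\delta$. ∎

### Proof of Theorem 4.4

Apply Proposition 4.3 with $D=2$. Since $\ln\tau=O(h\ln m/\varepsilon)$, after $\log_3(h\ln m/\varepsilon)+O(1)$ steps every output lies within $1/50$ of its target. Each pairwise distance then differs from its target value by at most $1/25\le\varepsilon s/10$. For $u\ne v$,
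$$(1-0.1\varepsilon)\,s\,d_{\mathcal T}(u,v)\le d(\mathbf y_u,\mathbf y_v)\le(1+0.6\varepsilon)\,s\,d_{\mathcal T}(u,v).$$
The distortion is at most $(1+0.6\varepsilon)/(1-0.1\varepsilon)\le1+\varepsilon$. ∎
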